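# A Critical Dimension for the Smoothed Maximum Rank Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han's rank correlation criterion is discontinuous, and it is usually smoothed before it is optimized. The high dimensional theory of Han, Ji, Ji and Wang assumes that the smoothed loss is convex near the truth. This article asks how many covariates a given amount of smoothing can support. For Gaussian designs, sample size $n$ and bandwidth $1/\alpha$, we find the critical dimension $q_*$ at which the Hessian at the truth stops being positive definite. It has order $\min\{n/\alpha,n^2/\alpha^3\}$, and its exact constant is a Legendre transform involving the tangent function. The convexity assumption therefore fails before the dimension reaches $n$, although a version restricted to sparse vectors holds. For $\alpha$ between $n^{1/2}$ and $n^{2/3}$ we find a second sharp transition. Up to dimension $4q_*$, the loss keeps a single nondegenerate stationary point near the truth. From $4q_*$ on, uniform positive curvature over approximate stationary points is lost.

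## 1 Introduction

Rank methods estimate regression coefficients without committing to a scale for the response. Their natural setting is the generalized regression model of Han (1987),
$$Y=D\circ\Lambda(X^\top\beta^*,\epsilon),\qquad X,\beta^*\in\mathbb R^d,\qquad \beta_1^*=1,\tag{1.1}$$
where $D$ and $\Lambda$ are unknown increasing functions and $\epsilon$ is independent of $X$. Given $n$ independent observations, write $S_{ij}=\operatorname{sign}(Y_i-Y_j)$. The smoothed rank correlation loss is
$$\widehat{\mathcal L}(\beta)=-\frac{2}{n(n-1)}\sum_{i<j}F\big(\alpha S_{ij}(X_i-X_j)^\top\beta\big),\qquad\beta_1=1,\tag{1.2}$$
where $F$ is a symmetric distribution function and $\alpha=\alpha_n\to\infty$.

### 1.1 A motivating question

Han, Ji, Ji and Wang (2017) prove that a local minimizer of the $\ell_1$-penalized loss (1.2) is consistent in high dimensions. Their Assumption (A5) requires the Hessian of $\widehat{\mathcal L}$ to be positive semidefinite on a ball containing $\beta^*$. They support it by simulating the Hessian at $\beta^*$, with $n$ as small as $50$ and $d$ as large as $800$.

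This assumption is an event, and the model determines its probability. Increasing $\alpha$ brings the loss closer to a step function, and increasing $d$ adds directions in which the curvature can be negative. *For a given amount of smoothing, how large can the dimension be before convexity is lost, and does the stationary point degenerate at the same time?*

### 1.2 Existing works on smoothed rank estimation

Sherman (1993) proved asymptotic normality of the unsmoothed estimator, and Fan, Han, Li and Zhou (2020) obtained the rate $\sqrt{d/n}$ in increasing dimensions. Both concern the global maximizer. For fixed $d$ and bandwidth of order $n^{-1/2}$, Zhang, Jin, Shao and Ying (2013) proved that the smoothed Hessian is consistent, and warned that undersmoothing could destabilize it.

Mei, Bai and Montanari (2018) give uniform convergence of Hessians for sums of independent losses. Treating (1.2) as $n/2$ independent pairs gives fluctuations of order at least $\sqrt{d\alpha^3/n}$, so that route stops at $d\approx n/\alpha^3$. We know of no earlier determination of the true threshold, even in order.

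### 1.3 Overview of key results

Let $q=d-1$. We define an explicit number $q_*\asymp\min\{n/\alpha,n^2/\alpha^3\}$ and prove the following.

1. For $1\ll\alpha\ll n^{2/3}$, the Hessian at the truth is positive definite below dimension $q_*$ and has a negative eigenvalue above it. We obtain its smallest eigenvalue to first order (Theorem 4.1).
2. The loss is strongly convex on a fixed ball when $q\le cq_*/\log^2n$. A corresponding statement for sparse vectors allows $d\gg n$ (Theorem 4.2).
3. For $\alpha$ between $n^{1/2}$ and $n^{2/3}$, there is a second transition at $4q_*$ (Theorem 4.3).

In the last range, let $\gamma=\lim q/q_*$ and let $\mu$ be the population curvature. The limiting smallest Hessian eigenvalues are as follows.

| | At the truth | Over approximate stationary points |
|---|---|---|
| $\gamma<1$ | $\mu(1-\sqrt\gamma)>0$ | $\mu(1-\sqrt\gamma/2)^2$ |
| $1<\gamma<4$ | $\mu(1-\sqrt\gamma)<0$ | $\mu(1-\sqrt\gamma/2)^2$ |
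| $\gamma\ge4$ | $\mu(1-\sqrt\gamma)<0$ | at most $0$ |

### 1.4 Other related works

The second transition parallels the one found by Fyodorov (2004) for a Gaussian random field in a quadratic well. For that model, the curvature at the minimum was predicted by Fyodorov and Le Doussal (2018) and proved below the transition by Xu and Zeng (2022). Our formula agrees with theirs. Using approximate stationary points to obtain a two-sided transition follows Huang and Sellke (2023).

Kac–Rice counting for empirical risks, after conditioning on the fitted indices, was developed by Maillard, Ben Arous and Biroli (2020), Asgari, Montanari and Saeed (2025), and Montanari and Saeed (2026). They treat sums of independent terms with a fixed loss and $d\asymp n$. Here $d=o(n)$, and the transitions come from the degenerate part of a U-statistic, the part that classical rank theory shows to be negligible.

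The tangent function arises through the same mechanism as in the free tangent law of Ejsmont and Lehner (2020). Our proof for $\gamma\ge4$ adapts the physicists' idea of statistical tilt symmetry, under which disorder does not change the average response of a minimizer to a force.

### 1.5 Paper organization

Section 2 defines the critical dimension and Section 3 evaluates it in an example. Section 4 states the results and Section 5 discusses their limits. All proofs are in the appendix.

### 1.6 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|h\|_2$ for an $L^2$ norm. The standard normal density is $p$, and $\mathcal W_1$ is the Wasserstein distance. For a kernel $h$ of two observations, $\mathbb Uh$ is its average over ordered pairs of distinct observations, $\mathbb E_2h$ is its expectation in the second argument, and $\bar h$ is $h$ centered in both arguments. Constants $c,C>0$ do not depend on $n,d,\alpha$.

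## 2 Problem setup and methods

We use three conditions.

**(C1).** $X$ is Gaussian with nonsingular covariance, $\operatorname{Var}(X^\top\beta^*)=1$, and $\operatorname{Var}(X_1\mid X_{-1})\ge c$. Here $X_1$ is the first coordinate and $X_{-1}$ collects the others.

The unit variance only fixes the scale of $\alpha$. We may take $\mathbb EX=0$. Put $T=X^\top\beta^*$ and $G(y,t)=\mathbb P(Y\le y\mid T=t)$.

**(C2).** The law of $(T,Y)$ is fixed. The function $G$ is continuous in $y$, and $\partial_tG$ is bounded and Lipschitz in $t$, uniformly in $y$. Moreover,
$$\mu:=-4\,\mathbb E\{p(T)\,\partial_tG(Y,T)\}>0.$$

**(C3).** $K=F'$ is an even $C^2$ density with $|K(u)|+|K'(u)|+|K''(u)|\le Ce^{-c|u|}$.

Both sigmoid and Gaussian smoothing satisfy (C3).

Let $\Omega=\operatorname{Cov}(X_{-1}\mid T)$. We parametrize the hyperplane $\beta_1=1$ by $\theta=\Omega^{1/2}(\beta-\beta^*)_{-1}\in\mathbb R^q$, which does not affect convexity. Then
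$$U:=X^\top\beta=T+\theta^\top V,\qquad V:=\Omega^{-1/2}X_{-1}=aT+W,$$
where $W\sim N(0,I_q)$ is independent of $(T,Y)$. Since $1+|a|^2=1/\operatorname{Var}(X_1\mid X_{-1})$, the vector $a$ is bounded. Boldface $\mathbf T,\mathbf V,\mathbf W$ denote the stacked observations, and $U_{ij}=U_i-U_j$, with the same convention for other variables.

Put $K_\alpha(u)=\alpha K(\alpha u)$ and define
$$w_{ij}=-S_{ij}K_\alpha'(U_{ij}),\qquad g_i=-\frac2{n-1}\sum_jS_{ij}K_\alpha(U_{ij}).$$
Let $\mathbf A=(2w_{ij}/(n-1))$, let $\mathbf D$ be the diagonal matrix of its row sums, and let $\mathbf M=\mathbf D-\mathbf A$. Differentiation gives
$$\nabla\widehat{\mathcal L}(\theta)=\frac1n\mathbf V^\top g,\qquad H(\theta):=\nabla^2\widehat{\mathcal L}(\theta)=\frac1n\mathbf V^\top\mathbf M\mathbf V.\tag{2.1}$$
Thus the Hessian is a compression of the signed graph Laplacian $\mathbf M$.

With $\widehat K(\omega)=\int e^{i\omega u}K(u)\,du$, set
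$$b(t,\omega)=2p(t)\,\omega\widehat K(\omega),\qquad\zeta_*=\frac{\pi}{2\|b\|_\infty},\qquad\kappa=\frac4{\sqrt\pi}\int (K')^2,$$
$$\mathcal R(\zeta)=\frac1{2\pi}\iint b\,\{\zeta b+\tan(\zeta b)\}\,dt\,d\omega,\qquad0\le\zeta<\zeta_*.$$
The **critical dimension** is
$$q_*=\sup_{0<\zeta<\zeta_*}\zeta\Big\{\frac{\mu n}\alpha-\alpha\mathcal R(\zeta)\Big\}.\tag{2.2}$$
The power series $\mathcal R(\zeta)=\kappa\zeta+O(\zeta^3)$ has nonnegative coefficients. Hence $q_*\asymp\min\{n/\alpha,n^2/\alpha^3\}$, and
$$q_*\sim\frac{\zeta_*\mu n}\alpha\quad(\alpha\ll\sqrt n),\qquad q_*\sim\frac{\mu^2n^2}{4\kappa\alpha^3}\quad(\alpha\gg\sqrt n).\tag{2.3}$$
The link functions and the noise enter only through $\mu$.

## 3 A worked example

Let $Y$ be a strictly increasing function of $T+\epsilon$, where $\epsilon$ has a bounded Lipschitz density $f_\epsilon$. Then (C2) holds with $\mu=2\pi^{-1/2}\int f_\epsilon^2$. Cauchy noise is allowed.

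For Gaussian noise with standard deviation $\sigma_\epsilon$ and Gaussian smoothing, $\mu=1/(\pi\sigma_\epsilon)$, $\kappa=1/\pi$ and $\zeta_*=\pi\sqrt{2\pi e}/4$. The two expressions in (2.3) become
$$\frac{\sqrt{2\pi e}}4\cdot\frac n{\alpha\sigma_\epsilon}\qquad\text{and}\qquad\frac{n^2}{4\pi\sigma_\epsilon^2\alpha^3}.$$
The second transition occurs at $d\sim n^2/(\pi\sigma_\epsilon^2\alpha^3)$.

**Remark 3.1.** The simulations of Han et al. (2017) fix $\alpha$ and use $n\le300$, so our theorems do not describe them. Their pattern cannot persist for large $n$ and $q\ge n$, however. At $\theta=0$, we have $\mathbb E_2w_{12}\to-(K_\alpha*p)'(T_1)$ as $\epsilon_1\to\infty$, and this limit is negative on an interval. With Gaussian noise and fixed $\alpha$, Hoeffding's inequality then shows that some $\mathbf M_{ii}$ is negative with probability tending to one. If $q\ge n$, then $\mathbf V$ has rank $n$, and $H(0)$ has a negative eigenvalue by (2.1).

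## 4 Theory

Conditions (C1)–(C3) are assumed throughout, and $r>0$ is a sufficiently small constant. We first study the population curvature and then its fluctuations.

### 4.1 Population curvature

The conditional rank $R_i=G(Y_i,T_i)$ is uniform on $[0,1]$ and independent of $(T_i,W_i)$. Put $f_i=2(1-2R_i)p(T_i)$ and $\tau^2=\mathbb Ef_1^2$.

**Lemma 4.1.** *Let $|\theta|\le r$, $\alpha\ge1$, and $\xi=v^\top V$ for a unit vector $v$. Then:*

*(i) $|\mathbb E_2(w_{12}\xi_2^j)|\le C$ for $j=0,1,2$.*

*(ii) $\|\mathbb EH(\theta)-\mu I\|+|2\mathbb Ew_{12}-\mu|\le C(|\theta|+1/\alpha)$.*

*(iii) The variables $f_1+2\mathbb E_2\{S_{12}K_\alpha(U_{12})\}$ and $f_1v^\top W_1+2\mathbb E_2\{S_{12}K_\alpha(U_{12})\xi_{12}\}$ have subexponential norm at most $C(|\theta|+1/\alpha)$.*

### 4.2 Stochastic curvature

#### 4.2.1 Weighted Gaussian matrices

The next lemma combines the arguments of Marčenko and Pastur (1967) and Gordon (1988) with the usual test for a rank-one outlier. We prove it because our weights have both signs and their number is much larger than $q$.

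**Lemma 4.2.** *Let $x_i\sim N(0,I_q/q)$ be independent and $\mathbf B=\sum_im_i(x_ix_i^\top-I/q)$. Suppose that $q\to\infty$, $\max|m_i|\le C$, $\max(m_i)_+\to m$, and $q^{-1}\sum m_i^2\delta_{m_i}$ converges weakly to a finite measure $\nu$. Put $R_\nu(z)=\int z(1-zx)^{-1}\nu(dx)$.*

*In probability, the spectral distribution of $\mathbf B$ converges in $\mathcal W_1$ to a law whose transform $\mathsf s(\omega)=\mathbb E(\omega-\lambda)^{-1}$ solves $\omega=1/\mathsf s+R_\nu(\mathsf s)$, and*
$$\lambda_{\max}(\mathbf B)\to\inf_{0<z<1/m}\{1/z+R_\nu(z)\}.$$

#### 4.2.2 The spectrum of the Laplacian

Let $s_j=1/\{\pi(j-1/2)\}$ and, for $l\ge2$, let $c_l=(\sum_{j\in\mathbb Z}s_j^l)(2\pi)^{-1}\iint b^l$. The partial fraction expansion of the tangent gives
$$c_2=\kappa/2,\qquad\mathcal R(\zeta)=c_2\zeta+\sum_{l\ge2}c_l\zeta^{l-1}.\tag{4.1}$$

**Lemma 4.3.** *Let $\theta=0$ and $1\ll\alpha\ll n^{2/3}$. In probability,*
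$$\frac{\operatorname{tr}\mathbf M}n\to\mu,\qquad\frac{\|\mathbf D\|}\alpha\to0,\qquad\frac{\|\mathbf A\|}\alpha,\ \frac{\lambda_{\max}(\mathbf A)}\alpha\to\frac1{\zeta_*},\qquad\frac{\operatorname{tr}\mathbf A^l}{\alpha^{l+1}}\to c_l\quad(l\ge2).$$
*Also, $\|\mathbf D\|_F=(1+o_P(1))\sqrt{c_2\alpha^3}+O(\sqrt n)$.*

#### 4.2.3 The loss near its stationary points

For the second transition we assume that, for some $\varepsilon_0>0$,
$$n^{1/2+\varepsilon_0}\le\alpha\le n^{2/3-\varepsilon_0},\qquad q/q_*\to\gamma\in(0,\infty).\tag{4.2}$$
Put $\sigma=\mu\sqrt\gamma/2$, so that $\kappa q\alpha^3/n^2\to\sigma^2$. Let $\rho=(\tau/\mu)\sqrt{q/n}$ and $x(\theta)=\operatorname{tr}\mathbf M/n$.

**Lemma 4.4.** *Under (4.2), the following hold with probability at least $1-e^{-n^c}$, with deterministic and uniform $o(1)$ terms.*

*(i) $|\mathbf W^\top f|/n=(1+o(1))\mu\rho$, and for all $|\theta|\le r$,*
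$$|\nabla\widehat{\mathcal L}(\theta)-\mu\theta-\mathbf W^\top f/n|\le C\big(|\theta|^2+\sqrt{\log n}/\alpha\big).$$

*(ii) For $|\theta|,|\theta'|\le2\rho$, we have $\|H(\theta)\|\le C\log n$ and*
$$\|H(\theta)-H(\theta')\|\le C\alpha\sqrt{\log n}\,|\theta-\theta'|+o(1).$$

*(iii) For $|\theta|\le2\rho$, the spectral distribution of $H(\theta)$ is within $\mathcal W_1$-distance $o(1)$ of the semicircle law with center $x(\theta)$ and radius $2\sigma$.*

### 4.3 Main results

**Theorem 4.1.** *Let $1\ll\alpha\ll n^{2/3}$.*

*(i) If $q\to\infty$ and $q=O(q_*)$, then*
$$\lambda_{\min}(H(0))=\mu-\frac\alpha n\inf_{0<\zeta<\zeta_*}\Big\{\frac q\zeta+\alpha\mathcal R(\zeta)\Big\}+o_P(1).$$

*(ii) If $\limsup q/q_*<1$, then $\mathbb P(H(0)\succ0)\to1$. If $\liminf q/q_*>1$, then $\mathbb P(H(0)\succeq0)\to0$.*

Han et al. (2017) choose $\alpha\asymp\{n/(s\log d)\}^{1/3}\to\infty$, where $s$ is the sparsity. For this choice $q_*\asymp n^{2/3}(s\log d)^{1/3}=o(n)$. Under (C1)–(C3), their Assumption (A5) therefore fails with probability tending to one whenever $d\ge cn$. The next theorem gives conditions under which it, or a sparse version of it, does hold.

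**Theorem 4.2.** *Let $\Theta_s=\{\Omega^{1/2}u:u\text{ has at most }s\text{ nonzero entries}\}$. Suppose $\alpha\to\infty$ and, for a sufficiently small $c$,*
$$s\log(nd)\le c\min\Big\{\frac n{\alpha\log n},\frac{n^2}{\alpha^3}\Big\}.$$
*With probability tending to one, $v^\top H(\theta)v\ge\mu|v|^2/2$ for all $v,\theta\in\Theta_s$ with $|\theta|\le r$. In particular, $\widehat{\mathcal L}$ is strongly convex on $\{|\theta|\le r\}$ if $q\le c'q_*/\log^2n$.*

The degenerate part of the gradient has size about $1/\alpha$ under (4.2). We call a point approximately stationary when its gradient is slightly smaller than this, and set
$$\mathcal N=\Big\{|\theta|\le r:|\nabla\widehat{\mathcal L}(\theta)|\le\frac1{\alpha\log n}\Big\},\qquad\lambda_{\mathcal N}=\min_{\theta\in\mathcal N}\lambda_{\min}(H(\theta)).$$

**Theorem 4.3.** *Assume (4.2). With probability tending to one, $\mathcal N$ is nonempty and all its points have norm $(1+o(1))\rho$.*

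*(i) If $\gamma<4$, then with probability tending to one $\widehat{\mathcal L}$ has exactly one stationary point $\widehat\theta$ in $\{|\theta|\le r\}$. In probability,*
$$\lambda_{\mathcal N},\ \lambda_{\min}(H(\widehat\theta))\to\mu\Big(1-\frac{\sqrt\gamma}2\Big)^2,\qquad\frac{(\tau^2/n)\operatorname{tr}H(\widehat\theta)^{-2}}{|\widehat\theta|^2}\to\frac1{1-\gamma/4}.$$

*(ii) If $\gamma\ge4$, then $\mathbb P(\lambda_{\mathcal N}\ge\varepsilon)\to0$ for every $\varepsilon>0$.*

The numerator in (i) is the total variance reported by the sandwich formula when the true score covariance $\tau^2I/n$ is supplied. It overstates the squared error by a factor that diverges at the second transition.

## 5 Discussions

A bandwidth $1/\alpha$ supports convexity in about $\min\{n/\alpha,n^2/\alpha^3\}$ dimensions. Beyond that, an analysis must restrict the directions it considers or work directly with stationary points. Under (4.2), working with stationary points gains exactly a factor of four.

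The results have four limitations. The threshold for convexity on a whole ball is determined only up to logarithms. The second transition is proved only in the range (4.2). Above it, we exhibit an approximate stationary point whose smallest curvature is at most $o(1)$, but we do not prove that there are several exact local minima. Finally, the proofs use Gaussian covariates and responses without ties.

## Appendix: Proofs

Write $O_i=(T_i,W_i,Y_i)$. We use the Hoeffding, Bernstein, Hanson–Wright, Efron–Stein and Gaussian concentration inequalities without comment. Bernstein's inequality also holds for $\mathbb Uh$, with effective sample size $\lfloor n/2\rfloor$ (Hoeffding, 1963).

### A.1 Auxiliary inequalities

We need three further published results.

**Gaussian comparison** (Gordon, 1988). Let $\mathbf G\in\mathbb R^{n\times q}$, $\mathbf n\in\mathbb R^n$ and $\mathbf h\in\mathbb R^q$ have independent standard normal entries. For closed $\mathcal C\subset\mathbb R^n$,
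$$\mathbb P(\mathbf Gv\in\mathcal C\text{ for some unit }v)\le2\,\mathbb P\{\operatorname{dist}(\mathbf n,\mathcal C)\le|\mathbf h|\}.\tag{A.1}$$
This is the min–max comparison applied to $\min_{|v|=1,u\in\mathcal C}\max_{|y|=1}y^\top(\mathbf Gv-u)$.

**Decoupling** (de la Peña and Montgomery-Smith, 1995). Let $Z$ be a sum of kernels over distinct pairs or triples of observations. Let $Z'$ be the same sum with an independent copy of the sample in each argument. Then $\mathbb P(|Z|\ge t)\le C\mathbb P(C|Z'|\ge t)$.

**Degenerate U-statistics** (Giné, Latała and Zinn, 2000, Theorem 3.3). Let the kernels $h_{ij}$ be centered in both arguments. Suppose that $A_1$ bounds their suprema, $A_2$ their $L^2$ norms in either argument uniformly in the other, $A_3$ their operator norms on $L^2$, and $A_4$ their $L^2$ norms. With probability at least $1-Ce^{-k}$,
$$\Big|\sum_{i,j}h_{ij}(O_i,O_j')\Big|\le C\big(A_1k^2+A_2\sqrt n\,k^{3/2}+A_3nk+A_4n\sqrt k\big).$$

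Fix $|\theta|\le r$ and put $\psi_{ij}=e^{-c\alpha|U_{ij}|}$. Say that a kernel has *size $B$* if one can take $A_1=B\alpha^2$, $A_2=B\alpha^{3/2}$ and $A_3=B\alpha$. Since $U$ has a bounded density, the Schur test shows that $|h|\le B\alpha^2\psi_{12}$ implies size $CB$. Centering changes the size by at most a constant factor.

**Lemma A.1.** *Let $1\le\alpha\le n^{2/3}$ and $1\le k\le n/\alpha$. Each statement below holds with probability at least $1-Ce^{-k}$.*

*(a) Every interval of length $1/\alpha$ contains at most $Cn/\alpha$ of the $U_i$. Consequently $\|\mathbf M\|\le C\alpha$.*

*(b) For kernels of size $B$,*
$$\Big|n^{-2}\sum_{i\ne j}\bar h_{ij}(O_i,O_j)\Big|\le C\big(\max\|h_{ij}\|_2\sqrt k+Bk\alpha\big)/n.$$

*(c) Let $\xi$ be a centered Gaussian function of one observation, with bounded variance, and let $t_n=C\sqrt{\log n}$ with $C$ large. Then $\sum\xi_i^21\{|\xi_i|>t_n\}\le Ck$. If $|h|\le B\alpha^2\psi_{12}(1+\xi_1^2+\xi_2^2)$, then setting $h$ to zero when $|\xi_1|\vee|\xi_2|>t_n$ changes $\mathbb U\bar h$ by at most $CBk\alpha/n$, and*
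$$|\mathbb U\bar h|\le C\big(\|h\|_2\sqrt k+Bk\alpha\log n\big)/n.$$

*(d) Let $|h|\le B\alpha^2\psi_{12}$, $\tilde h=h-\mathbb E_2h$, and $k\le\alpha$. Both $\mathbb Uh^2$ and $n^{-2}\sum_i\{\sum_{j\ne i}\tilde h(O_i,O_j)\}^2$ equal*
$$\|h\|_2^2+O\big(B^2\alpha^3\{\sqrt{k/\alpha}+\sqrt{k\alpha/n}\}\big).$$

*Proof.* For (a), apply a binomial tail bound to the number of points within $1/\alpha$ of each $U_i$. The failure probability is at most $ne^{-2n/\alpha}$. The bound on $\mathbf M$ follows from its absolute row sums. Part (b) follows from the last two cited results, since $k\alpha\le n$.

For (c), put $\eta_i=\xi_i^21\{|\xi_i|>t_n\}$. Then $\mathbb Ee^{c\eta_i}\le1+1/n$, which bounds $\sum\eta_i$. The removed kernel is at most $CB\alpha^2\psi_{12}(\eta_1+\eta_2)$ in absolute value. By (a), its U-statistic, its averaged conditional means and its mean are all at most $CB\alpha(1+\sum\eta_i)/n$. The remaining kernel has size $CB\log n$, so (b) applies.

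For (d), the kernels $h^2$ and $\tilde h^2$ are bounded by $CB^2\alpha^4$ and have second moments at most $CB^4\alpha^7$. Their means differ by $O(B^2\alpha^2)$. Bernstein's inequality therefore handles $\mathbb Uh^2$ and the diagonal terms of the square.

Decouple the sum over distinct triples and condition on the first copy of the sample. What remains is the centered sum of the kernels
$$\Gamma_{jl}(O',O'')=1\{j\ne l\}\sum_{i\ne j,l}h(O_i,O')h(O_i,O'').$$
By (a), $|\Gamma_{jl}|\le CB^2n\alpha^3e^{-c\alpha|U'-U''|/2}$. These kernels have size $CB^2n\alpha$ and $L^2$ norm at most $CB^2n\alpha^{5/2}$. The decoupled form of (b) gives the claim. ∎

### A.2 Proof of Lemma 4.1

Condition on $O_1$ and $W_2$, and put $c_\theta=1+a^\top\theta\in[1/2,2]$. Given $T_2=t$, the mean of $S_{12}$ is $2G(Y_1,t)-1$, and $U_{12}=c_\theta(T_1-t)+\theta^\top W_{12}$. Let
$$\chi(t)=\{2G(Y_1,t)-1\}\,p(t)\,P(t),$$
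where $P(t)$ is $\xi_2^j$ or $\xi_{12}^j$ evaluated at $T_2=t$. A change of variables and an integration by parts give
$$\int K_\alpha(U_{12})\chi\,dt=c_\theta^{-1}\mathbb E_N\chi(T_1+\delta),\qquad\int K'_\alpha(U_{12})\chi\,dt=c_\theta^{-2}\mathbb E_N\chi'(T_1+\delta).$$
Here $N$ has density $K$ and $\delta=(\theta^\top W_{12}+N/\alpha)/c_\theta$.

For $P=\xi_2^j$, we have $|\chi'|\le C(1+|v^\top W_2|)^j$, which proves (i).

For $P=\xi_{12}^j$, the functions $\chi,\chi'$ and their Lipschitz constants are bounded by $C(1+|T_1|+|v^\top W_{12}|)^j$. Replacing $(c_\theta,\delta)$ by $(1,0)$ costs at most this quantity times $C(|\theta|+|\delta|)$. The first identity with $j=0,1$ now gives (iii). The second with $j=0,2$ gives (ii), since all terms containing $2R_1-1$ have mean zero and $\mathbb E(v^\top W_{12})^2=2$. ∎

### A.3 Proof of Lemma 4.2

*The spectral distribution.* We have $\mathbb E\operatorname{tr}\mathbf B^2/q\le C$, so weak convergence suffices. Fix nonreal $\omega$ and put
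$$Q=(\omega-\mathbf B)^{-1},\quad Q_i=(\omega-\mathbf B+m_ix_ix_i^\top)^{-1},\quad\mathsf s_q=\operatorname{tr}Q/q,\quad a_i=x_i^\top Q_ix_i.$$
The bound $|\operatorname{tr}(Q-Q_i)|\le C|m_i||x_i|^2$ yields
$$\operatorname{Var}\mathsf s_q+\mathbb E|a_i-\mathbb E\mathsf s_q|^2\le C/q,\qquad|\mathbb Ea_i-\mathbb E\mathsf s_q|\le C|m_i|/q.$$
By the Sherman–Morrison formula,
$$\omega\mathsf s_q-1=\frac1q\sum m_i(a_i-\mathsf s_q)+\frac1q\sum\frac{m_i^2a_i^2}{1-m_ia_i}.$$
The factor $(1-m_ia_i)^{-1}=1+m_ix_i^\top Qx_i$ has bounded moments. Taking expectations shows that every subsequential limit solves the stated equation. The equation determines $\mathsf s$ for large $\operatorname{Im}\omega$, and so determines the law.

*Upper bound on the edge.* Fix $0<z<1/m$. For large $q$ and all $u_i$,
$$m_iu_i^2\le\frac{m_i\mathbf n_i^2}{1-zm_i}+\frac{(u_i-\mathbf n_i)^2}z.$$
Hence, uniformly over $|u-\mathbf n|\le|\mathbf h|$, we have $q^{-1}\sum m_i(u_i^2-1)\le1/z+R_\nu(z)+o_P(1)$. Apply (A.1).

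*Lower bound on the edge.* Suppose $\mathbb P(\lambda_{\max}(\mathbf B)\le t_0)$ stays positive along a subsequence. The limit law is then supported on $(-\infty,t_0]$, so $\mathsf s$ is positive and strictly decreasing on $(t_0,\infty)$.

If $m>0$, let $m_1$ be the largest weight and put $\mathbf B_1=\mathbf B-m_1x_1x_1^\top$. On the event above, $\mathbf B_1\preceq t_0I$ and $m_1x_1^\top(t-\mathbf B_1)^{-1}x_1<1$ for $t>t_0$. Independence of $x_1$ and $\mathbf B_1$ gives $m\mathsf s(t)\le1$, and strict monotonicity makes this inequality strict.

For any $m\ge0$, we may now let $\omega\to t$ in the equation. This gives $t=1/\mathsf s(t)+R_\nu(\mathsf s(t))$ with $0<\mathsf s(t)<1/m$. So $t_0$ is at least the stated infimum. ∎

### A.4 Proof of Lemma 4.3

We have $\|w\|_2^2\sim\kappa\alpha^3/8$ and $|\mathbb E_2w_{12}|\le C$. The variance of $\operatorname{tr}\mathbf M/n=2\mathbb Uw$ is $O(1/n+\alpha^3/n^2)$, so Lemma 4.1 gives its limit. Bernstein's inequality gives
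$$\|\mathbf D\|=O_P\big(1+\sqrt{\alpha^3\log n/n}+\alpha^2\log n/n\big)=o_P(\alpha).$$
Lemma A.1(d) gives the claims about $\|\mathbf D\|_F$ and $\operatorname{tr}\mathbf A^2$.

*Step 1: comparison with an operator.* Since $G$ is Lipschitz in $t$, we have $S_{ij}=\operatorname{sign}(R_i-R_j)$ unless $|R_i-R_j|\le C|T_{ij}|$. Let $\mathcal A$ be the operator on $L^2(\mathbb R\times[0,1],p(t)\,dt\,dx)$ with kernel
$$-2\operatorname{sign}(x-x')K_\alpha'(t-t').$$

Fix $\delta>0$ and partition this space into cells with sides $\delta/\alpha$ and $\delta$. With probability tending to one, the empirical and true masses of every cell differ by at most $\delta^3/\alpha$. This follows from Bernstein's inequality for the cells meeting $|t|\le\log n$. The other cells are empty and have mass below $1/n$.

In each cell, match as many points $(T_i,R_i)$ as possible to disjoint subsets $C_i$ of mass $1/n$. The unmatched mass in a $t$-interval of length $1/\alpha$ is $O(\delta/\alpha)$ for both measures. By the Schur test, deleting the unmatched parts changes $\mathbf A$ and $\mathcal A$ by $O(\sqrt\delta\,\alpha)$ in operator norm.

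The matched block of $\mathbf A$ has the same nonzero spectrum as the kernel equal to $n\mathbf A_{ij}$ on $C_i\times C_j$. There, this kernel differs from that of $\mathcal A$ by at most
$$C\alpha^2e^{-c\alpha|t-t'|}\big(\delta+1\{|x-x'|\le C\delta+C|t-t'|\}\big),$$
which has operator norm $O(\delta\alpha+1)$.

All these operators have norm $O_P(\alpha)$ and squared Hilbert–Schmidt norm $O_P(\alpha^3)$. For $l\ge3$, telescoping shows that their $l$th power traces differ by $O_P(\sqrt\delta\,\alpha^{l+1})$. Since $\delta$ is arbitrary, it suffices to treat $\mathcal A$.

*Step 2: the spectrum of $\mathcal A$.* This operator is unitarily equivalent to a tensor product of two self-adjoint operators. The first has kernel $i\operatorname{sign}(x-x')$. Its eigenfunctions are $e^{i(2j-1)\pi x}$, with eigenvalues $s_j$.

The second, $\mathcal B$, acts on $L^2(\mathbb R)$ with kernel $2i\sqrt{p(t)}K_\alpha'(t-t')\sqrt{p(t')}$. Plancherel's theorem gives $\|\mathcal B\|\le\alpha\|b\|_\infty$. In the integral for $\operatorname{tr}\mathcal B^l$, substitute $t_j=t_1+u_j/\alpha$. Dominated convergence and Fourier inversion give, for even $l$,
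$$\alpha^{-l-1}\operatorname{tr}\mathcal B^l\to(2iK')^{*l}(0)\int p^l=\frac1{2\pi}\iint b^l.$$
Ratios of consecutive even moments show that $\|\mathcal B\|/\alpha\to\|b\|_\infty$. The numbers $s_j$ are symmetric about zero and have maximum $2/\pi$. The remaining claims follow. ∎

### A.5 Proof of Theorem 4.1

At $\theta=0$, the matrix $\mathbf M$ is independent of $\mathbf W$. Lemma A.1(a) gives $|\mathbf M\mathbf T|\le C\sqrt n$ and $|\mathbf T^\top\mathbf M\mathbf T|\le Cn/\alpha$ with probability tending to one. Since $q=o(n)$,
$$\|H(0)-\mathbf W^\top\mathbf M\mathbf W/n\|=O_P(\sqrt{q/n}+1/\alpha)=o_P(1).$$
Conditionally on $\mathbf M$, the matrix $\mathbf W^\top\mathbf M\mathbf W/n$ has the law of $(\operatorname{tr}\mathbf M/n)I-\mathbf B$, where the weights $m_i$ are the eigenvalues of $q(\mathbf A-\mathbf D)/n$.

Pass to a subsequence along which $q\alpha/n\to u$ and $q\alpha^3/n^2\to v$. By Lemma 4.3, $\max(m_i)_+$ and $\max|m_i|$ tend to $u/\zeta_*$, and
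$$\frac1q\sum m_i^2\to2c_2v,\qquad\frac1q\sum m_i^l\to c_lvu^{l-2}\quad(l\ge3).$$
The first limit uses $\operatorname{tr}\mathbf A\mathbf D=0$. For the second, bound each product containing $\mathbf D$ using $\|\mathbf D\|=o_P(\alpha)$ and the Frobenius norms of two other factors.

By (4.1), $R_\nu(z)=v\mathcal R(uz)/u$, read as $\kappa vz$ if $u=0$. Apply Lemma 4.2 conditionally, along an almost surely convergent subsequence. It gives $\lambda_{\min}(H(0))\to\mu-\mathsf e(u,v)$, where
$$\mathsf e(u,v)=\inf_{0<z<\zeta_*/u}\{1/z+v\mathcal R(uz)/u\}.$$
This function is upper semicontinuous, nondecreasing in each argument, and satisfies $\mathsf e(tu,t^2v)=t\,\mathsf e(u,v)$. It is therefore continuous on $[0,\infty)^2$, and (i) follows.

By (2.2), $\mathsf e(q\alpha/n,q\alpha^3/n^2)<\mu$ exactly when $q<q_*$. Also $\mathsf e(tu,tv)\le\sqrt t\,\mathsf e(u,v)$ for $t\le1$. So (i) implies (ii) when $q/q_*$ tends to a positive constant other than one. The general case follows by restricting to a subspace or appending independent covariates, since restriction can only increase the smallest eigenvalue. ∎

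### A.6 Proof of Theorem 4.2

Fix $\theta$ and a unit vector $v$. Then $v^\top H(\theta)v=\mathbb Uh$ with $h=w_{12}\xi_{12}^2$. Joint Gaussianity of $(U_{12},\xi_{12})$ gives $\|h\|_2\le C\alpha^{3/2}$. Lemma 4.1(i) gives $|\mathbb E_2h|\le C(1+\xi_1^2)$. By the Hoeffding decomposition and Lemma A.1(c), with probability at least $1-Ce^{-k}$,
$$|\mathbb Uh-\mathbb Eh|\le C\Big(\sqrt{\frac kn}+\frac{\sqrt{k\alpha^3}}n+\frac{k\alpha\log n}n\Big).\tag{A.2}$$

The set $\Theta_s$ is a union of at most $d^s$ subspaces of dimension at most $s$. So the pairs $(\theta,v)$ have a net of mesh $(nd)^{-10}$ with log-cardinality at most $Cs\log(nd)$. When $\max|V_i|\le nd$, the quadratic form has Lipschitz constant at most $C\alpha^3(nd)^3$.

Take $k$ to be a large multiple of $s\log(nd)$ and apply a union bound. The right side of (A.2) is below $\mu/5$ when $c$ is small. Lemma 4.1(ii) completes the proof. ∎

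### A.7 Proof of Lemma 4.4

From now on we assume (4.2). Then $q\ge n^c$, and $q\alpha/n$, $q/\alpha$ and $n/\alpha^2$ are at most $n^{-c}$. Call an event *negligible* if its probability is at most $n^Ce^{-q\log^2n}$.

When $\|\mathbf V\|+\|\mathbf W\|\le C\sqrt n$, all quantities below have Lipschitz constants polynomial in $n$. Pointwise bounds therefore become uniform by using nets of cardinality $e^{Cq\log n}$.

*Parts (i) and (ii).* Take $k=Cq\log n$ with $C$ large. The first claim of (i) is Gaussian concentration given $f$.

Apply the Hoeffding decomposition to the gradient. By Lemma 4.1, its mean is $\mu\theta+O(|\theta|^2+1/\alpha)$, and its linear part is
$$\mathbf W^\top f/n+O\big((|\theta|+1/\alpha)\sqrt{k/n}\big).$$
Lemma A.1(c), with $B=C/\alpha$, bounds its degenerate part by $C(\sqrt{k\alpha}+k\log n)/n\le C\sqrt{\log n}/\alpha$. This proves (i).

The bound on $\|H\|$ follows from (A.2). In $H(\theta)-H(\theta')$, the mean, the linear part and the truncation error are $o(1)$. For each direction, the truncated difference kernel has size $C\log n$. By (C3), its $L^2$ norm is at most $C\alpha^{5/2}|\theta-\theta'|$. Lemma A.1(b) proves (ii).

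*Conditioning.* Fix $|\theta|\le2\rho$ and a plane $\mathcal P$ containing $a$ and $\theta$. In a basis adapted to $\mathcal P$, write $\mathbf V=(\Xi,\widetilde{\mathbf W})$, where $\Xi$ has two columns. Let $\mathcal F$ be generated by $\Xi$ and the $(T_i,Y_i)$. Then $\mathbf M,g,f$ are $\mathcal F$-measurable, and $\widetilde{\mathbf W}$ is standard Gaussian and independent of $\mathcal F$.

Outside a negligible event in $\mathcal F$,
$$\|\mathbf M\|\le C\alpha,\quad\frac{q\|\mathbf M\|_F^2}{n^2}\to\sigma^2,\quad\frac{q\,\Xi^\top\mathbf M^2\Xi}{n^2}\to\sigma^2I_2,\quad\frac{|f|^2}n,\ \frac{f^\top g}n\to\tau^2.\tag{A.3}$$
The first two statements follow from Lemma A.1(a) and (d), as in Section A.4.

For the third, let $\xi=v^\top V$ with $v\in\mathcal P$ a unit vector. Setting the entries above $t_n$ to zero changes $\mathbf M\xi$ by $O(\alpha\sqrt q\log n)=o(\alpha^{3/2})$. Apply Lemma A.1(d) to $w_{12}\xi_{12}$ with this truncated $\xi$. Its conditional mean is $O(t_n)$ by Lemma 4.1(i). Under the law weighted by $w_{12}^2$, the variable $\xi_{12}$ converges with all moments to $N(0,2)$. Thus $|\mathbf M\xi|^2\sim8\|w\|_2^2\sim\kappa\alpha^3$, and polarization gives the matrix statement.

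Finally, $f^\top g/n=-\mathbb U\{S_{12}K_\alpha(U_{12})(f_1-f_2)\}$. This kernel has mean $\tau^2+o(1)$ by Lemma 4.1(iii), and its supremum and variance are $O(\alpha)$. Bernstein's inequality gives the last statement.

*Part (iii).* Condition on (A.3). Let $\Phi$ be the $\mathcal W_1$-distance between the spectral distribution of $\widetilde{\mathbf W}^\top\mathbf M\widetilde{\mathbf W}/n$ and the stated semicircle law. By Lemma 4.2 with $\nu=\sigma^2\delta_0$, its median tends to zero uniformly.

The set $\{\|\mathbf M\widetilde{\mathbf W}\|\le Cn/\sqrt q\}$ has probability at least $1-e^{-c\alpha}$. On this set, $\Phi$ is $C/q$-Lipschitz in $\widetilde{\mathbf W}$ by the Hoffman–Wielandt inequality. Gaussian concentration for a Lipschitz extension shows that $\Phi=o(1)$ outside a negligible event. Restoring the two omitted rows and columns changes the distance by $O(\|H\|/q)$. ∎

### A.8 Two estimates at a fixed point

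Keep this conditioning, with $\theta\ne0$ and $x=x(\theta)$. Define
$$y=\frac{f^\top\mathbf W\theta}{\tau|\theta|\sqrt{qn}},\qquad\Delta=\frac1n\Xi^\top\mathbf M\Xi-xI_2.$$

**Lemma A.2.** *Fix real $\lambda_1,\lambda_2,\lambda_3$ and a unit vector $v\in\mathcal P$. There is $\mathcal E\in\mathcal F$ with negligible complement such that, uniformly in $\theta$,*
$$\mathbb E\big[e^{q\{\lambda_1y+\lambda_2(x-\mu)+\lambda_3v^\top\Delta v\}}1_{\mathcal E}\big]\le\exp\Big\{\frac q2(\lambda_1^2+\sigma^2\lambda_2^2+2\sigma^2\lambda_3^2)+o(q)\Big\}.$$

*Proof.* Let $h=w_{12}\{2\lambda_2+\lambda_3(\xi_{12}^2-2)\}$, truncated as in Lemma A.1(c). Let $\ell=\lambda_1f\,\theta^\top W/(\tau|\theta|)$, set to zero when $|\theta^\top W|>t_n|\theta|$. By Lemmas 4.1 and A.1(c), outside a negligible event the exponent on the left is $\sum_jd_j+o(q)$, where
$$d_j=\sqrt{\frac qn}\,\ell(O_j)+\frac{2q}{n(n-1)}\sum_{i<j}\bar h(O_i,O_j).$$

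These are martingale differences. Stop the martingale once the counting bound of Lemma A.1(a) fails. Up to that time, $|d_j|\le C(\sqrt{q/n}+q\alpha/n)\log n=o(1)$.

The weighted normal limit used for (A.3) gives $\|h\|_2^2\le\|w\|_2^2(4\lambda_2^2+8\lambda_3^2+o(1))$. Hence
$$\sum_j\mathbb Ed_j^2\le q(\lambda_1^2+\sigma^2\lambda_2^2+2\sigma^2\lambda_3^2)+o(q).$$

It remains to show that the predictable variation is within $o(q)$ of its mean. Put $\Gamma(O,O')=\mathbb E''\{\bar h(O,O'')\bar h(O',O'')\}$. Up to logarithmic factors, this centered kernel has size $\alpha$ and $L^2$ norm at most $\alpha^{5/2}$. The conditional variance of $d_j$ contains three random sums:
$$\sum_{i<j}\mathbb E''\{\bar h(O_i,O'')\ell(O'')\},\qquad\sum_{i<j}\Gamma(O_i,O_i),\qquad\sum_{i\ne i'<j}\Gamma(O_i,O_{i'}).$$
Their coefficients have orders $q^{3/2}n^{-5/2}$, $q^2n^{-4}$ and $q^2n^{-4}$.

Apply Hoeffding's inequality to the first two sums and Lemma A.1(b) to the third. Outside a negligible event, and up to logarithms, their deviations are at most $\alpha\sqrt{nq}$, $\alpha^3\sqrt{nq}$ and $n^2\alpha$. Summing over $j$ gives $q(q\alpha/n+\sqrt{q/n})\log^Cn=o(q)$. The exponential supermartingale based on $e^t\le1+t+e^{|t|}t^2/2$ completes the proof. ∎

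**Lemma A.3.** *Fix $\varepsilon>0$. On the event that (A.3) holds, $\|\Delta\|\le\varepsilon$ and $|\widetilde{\mathbf W}^\top g|\le|g|$, we have*
$$\mathbb P\big\{\lambda_{\min}(H(\theta))\le x-2\sigma-3\varepsilon\ \big|\ \mathcal F,\widetilde{\mathbf W}^\top g\big\}\le e^{-c(\varepsilon)q}.$$

*Proof.* Let $P$ project onto $g^\perp$. Conditionally, $P\widetilde{\mathbf W}$ has the law of $P\mathbf G$, and $\|(I-P)\widetilde{\mathbf W}\|\le1$. For $v_1\in\mathbb R^2$ with $|v_1|\le1$, put $\mathbf p=\Xi v_1+\sqrt{1-|v_1|^2}\,P\mathbf n$. By (A.1), the probability in question is at most twice the probability that
$$(\mathbf p+u)^\top\mathbf M(\mathbf p+u)/n\le x-2\sigma-3\varepsilon\tag{A.4}$$
for some $|v_1|\le1$ and $|u|\le|\mathbf h|+1$.

Fix $\delta>0$. Expand $\mathbf p^\top\mathbf M\mathbf p$ and $|\mathbf M\mathbf p|^2$. Apply Hanson–Wright to the terms quadratic in $\mathbf n$, and Gaussian tail bounds to the cross terms. By (A.3), outside probability $e^{-c(\delta)q}$ and for all $v_1$,
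$$|\mathbf h|+1\le(1+\delta)\sqrt q,\qquad\mathbf p^\top\mathbf M\mathbf p/n\ge x-\varepsilon-\delta,\qquad\sqrt q\,|\mathbf M\mathbf p|/n\le\sigma+\delta.$$
The left side of (A.4) is then at least $x-\varepsilon-\delta-2(1+\delta)(\sigma+\delta)-Cq\alpha/n$. For small $\delta$ this rules out (A.4). ∎

### A.9 Proof of Theorem 4.3(i)

Work on the event of Lemma 4.4. On $|\theta|=r$ we have $\theta^\top\nabla\widehat{\mathcal L}\ge\mu r^2/3$, so a stationary point exists inside the ball. Every point of the ball with $|\nabla\widehat{\mathcal L}|\le1/\alpha$ satisfies
$$|\mu\theta+\mathbf W^\top f/n|\le C\sqrt{\log n}/\alpha,\qquad|\theta|=(1+o(1))\rho,\qquad y=-1+o(1).\tag{A.5}$$
This proves the opening assertion of the theorem for every $\gamma$.

Now let $\gamma<4$, that is, $\sigma<\mu$. Put $x_*=\mu+\sigma^2/\mu$ and fix $\varepsilon>0$. Call $\theta_0\in\mathcal N$ *bad* if
$$|x(\theta_0)-x_*|>2\varepsilon\qquad\text{or}\qquad\lambda_{\min}(H(\theta_0))<x_*-2\sigma-5\varepsilon.$$
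We show that, with probability tending to one, no bad point exists.

*Step 1: a bad point occupies volume.* Let $\mathrm{sc}$ be the centered semicircle law of radius $2\sigma$. Define
$$J_\delta(x)=\frac12\int\log\{(x+\lambda)^2+\delta^2\}\,\mathrm{sc}(d\lambda),\qquad\eta=\frac1{\alpha\log^{3/4}n}.$$
Fix $\delta\in(0,1)$. Around a bad point, consider the ellipsoid
$$\big|(H(\theta_0)^2+\delta^2I)^{1/2}(\theta-\theta_0)\big|\le\eta.$$
On it, $\|H(\theta)-H(\theta_0)\|=o(1)$ by Lemma 4.4(ii). Hence $|\nabla\widehat{\mathcal L}(\theta)|\le(1+o(1))\eta$, and (A.5) holds. By Lemma 4.4(iii), $x(\theta)=x(\theta_0)+o(1)$ on the ellipsoid, and its volume is $\operatorname{vol}_q(\eta)e^{-qJ_\delta(x(\theta))+o(q)}$. Here $\operatorname{vol}_q(\eta)$ is the volume of a ball of radius $\eta$.

At each point of the ellipsoid, one of the following events occurs:
$$\mathcal B_1=\{|x-x_*|>\varepsilon\},\qquad\mathcal B_2=\{\|\Delta\|>\varepsilon\},$$
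$$\mathcal B_3=\{\|\Delta\|\le\varepsilon,\ \lambda_{\min}(H)\le x-2\sigma-3\varepsilon\}.$$
By Markov's inequality, the probability that a bad point exists is at most
$$o(1)+\frac{e^{o(q)}}{\operatorname{vol}_q(\eta)}\sum_{j=1}^3\int_{|\theta|\le(1+o(1))\rho}\mathbb E\big[e^{qJ_\delta(x)}1_{\mathcal D\cap\mathcal B_j}\big]\,d\theta,\tag{A.6}$$
where
$$\mathcal D=\{|x|\le C\log n,\ y\le-1+o(1),\ |\widetilde{\mathbf W}^\top g|/n\le(1+o(1))\eta\}.$$
Negligible events contribute at most $e^{Cq\log n-q\log^2n}$ to (A.6), so we discard them.

*Step 2: the gradient.* Given $\mathcal F$, the vector $\widetilde{\mathbf W}^\top g/n$ is Gaussian with covariance $|g|^2I_{q-2}/n^2$. By (A.3), $|g|^2\ge(f^\top g)^2/|f|^2\ge n(\tau^2-o(1))$. The last condition in $\mathcal D$ thus has conditional probability at most
$$e^{o(q)}\operatorname{vol}_q(\eta)(2\pi\tau^2/n)^{-q/2}.$$
It also implies $|\widetilde{\mathbf W}^\top g|\le|g|$, since $\alpha\gg\sqrt n$. So Lemma A.3 supplies an extra factor $e^{-c(\varepsilon)q}$ for $\mathcal B_3$. By Stirling's formula,
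$$\operatorname{vol}_q(\rho)(2\pi\tau^2/n)^{-q/2}=\mu^{-q}e^{q/2+o(q)}.$$

*Step 3: the trace.* Apply the exponential Markov inequality with Lemma A.2. The choice $\lambda_1=-1$ gives a factor $e^{-q/2}$, which cancels the factor $e^{q/2}$ above.

Cover $\{|x-\mu|\le C_1\}$ by finitely many short intervals, and use $\lambda_2=(x_0-\mu)/\sigma^2$ on the interval around $x_0$. Outside this range use $\lambda_2=\pm2$ and $J_\delta(x)\le C+|x-\mu|$. The resulting exponent tends to $-\infty$ as $C_1$ grows.

On $\mathcal B_2$, one of finitely many fixed unit vectors satisfies $|v^\top\Delta v|>\varepsilon/2$. There, $\lambda_3=\pm\varepsilon/(4\sigma^2)$ gives an extra factor $e^{-q\varepsilon^2/(16\sigma^2)}$. Elsewhere take $\lambda_3=0$.

Set
$$\Sigma_\delta(x)=J_\delta(x)-\log\mu-\frac{(x-\mu)^2}{2\sigma^2}.$$
Letting the intervals shrink shows that the second term of (A.6) is at most
$$\exp\Big[q\max\Big\{\sup_{|x-x_*|\ge\varepsilon}\Sigma_\delta(x),\ \sup_x\Sigma_\delta(x)-c(\varepsilon)\Big\}+o(q)\Big],\tag{A.7}$$
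where $c(\varepsilon)>0$ does not depend on $\delta$.

*Step 4: the exponent.* For $|x|\le2\sigma$, we have $J_0'(x)=x/(2\sigma^2)$. For $x=1/z+\sigma^2z$ with $0<z\le1/\sigma$,
$$J_0'(x)=z,\qquad J_0(x)=-\log z+\sigma^2z^2/2.$$
Thus $J_0''\le1/(2\sigma^2)$. Taking $z=1/\mu$ gives $\Sigma_0(x_*)=\Sigma_0'(x_*)=0$, and hence
$$\Sigma_0(x)\le-\frac{(x-x_*)^2}{4\sigma^2}.$$
Since $\mathrm{sc}$ has a bounded density, $J_\delta\to J_0$ uniformly. So (A.7) tends to zero for small $\delta$.

*Step 5: conclusion.* Lemma 4.4(iii) gives $\lambda_{\min}(H)\le x-2\sigma+o(1)$. Together with the absence of bad points, this shows that uniformly on $\mathcal N$, in probability,
$$x\to x_*,\qquad\lambda_{\min}(H)\to x_*-2\sigma=\mu(1-\sqrt\gamma/2)^2>0.$$
Every zero of the gradient in the ball therefore has index $+1$. The gradient points outward on the boundary, so the indices sum to one and the zero is unique.

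Finally, $q^{-1}\operatorname{tr}H(\widehat\theta)^{-2}\to-J_0''(x_*)=1/(\mu^2-\sigma^2)$. With (A.5), this gives the variance ratio. ∎

### A.10 Proof of Theorem 4.3(ii)

Let $\sigma\ge\mu$ and fix $\varepsilon\in(0,\mu/8)$. We show that a stable minimizer would satisfy $q^{-1}\operatorname{tr}H^{-1}\approx1/\mu$ on average, which the semicircle law forbids.

*Step 1: a cutoff.* Let $\mathfrak m$ be the smaller of
$$\min_{|\theta|=r}\frac{\theta^\top\nabla\widehat{\mathcal L}(\theta)}{r^2}\qquad\text{and}\qquad\min_{|\theta|\le r}\max\big\{\lambda_{\min}(H(\theta)),\ 2\varepsilon\alpha\log n\,|\nabla\widehat{\mathcal L}(\theta)|\big\}.$$
Put $\phi=\min\{1,(\mathfrak m/\varepsilon-1)_+\}$. When $\mathfrak m>0$, the index argument above gives a unique stationary point $\widehat\theta$. By the implicit function theorem, it is a $C^1$ function of $\mathbf W$. Thus $\phi\widehat\theta$, extended by zero, is locally Lipschitz. Also $H(\widehat\theta)\succeq\varepsilon I$ wherever $\phi>0$.

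*Step 2: an identity.* Put $\mathbf e=f/|f|$ and $\mathbf z=\mathbf W^\top\mathbf e$, and let $\Pi$ project onto $\mathbf z^\perp$. Condition on the $(T_i,Y_i)$, on $\mathbf W-\mathbf e\mathbf z^\top$, and on $|\mathbf z|$. Then $\mathbf z$ is uniform on a sphere. The surface divergence of the tangent field $\phi\Pi\widehat\theta$ has mean zero, so
$$\mathbb E\Big[\langle\nabla_{\mathbf z}\phi,\Pi\widehat\theta\rangle+\phi\Big\{\operatorname{tr}\big(\Pi\,\partial_{\mathbf z}\widehat\theta\,\Pi\big)-(q-1)\frac{\mathbf z^\top\widehat\theta}{|\mathbf z|^2}\Big\}\Big]=0.\tag{A.8}$$

Let $\mathcal G$ be the event that Lemma 4.4 holds, $\|\mathbf V\|\le C\sqrt n$, and Lemma A.1(a) and the last two limits in (A.3) hold uniformly for $|\theta|\le2\rho$. The net argument of Section A.7 gives $\mathbb P(\mathcal G^c)\le e^{-n^c}$. The derivative formulas below bound the integrand of (A.8) in $L^2$ by a power of $n$. So $\mathcal G^c$ contributes $o(q/\sqrt n)$.

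*Step 3: derivatives.* Differentiating (2.1) as $\mathbf z$ moves in a unit direction $u$ gives
$$\partial_u\nabla\widehat{\mathcal L}=\frac{\mathbf e^\top g}n\,u+\frac{u^\top\theta}n\,\mathbf V^\top\mathbf M\mathbf e,$$
$$\partial_uH=\frac1n\big(u\mathbf e^\top\mathbf M\mathbf V+\mathbf V^\top\mathbf M\mathbf eu^\top\big)+\frac{u^\top\theta}n\,\mathbf V^\top\mathbf M'\mathbf V.$$
Here $\mathbf M'$ is the Laplacian with weights $-2S_{ij}K_\alpha''(U_{ij})(\mathbf e_i-\mathbf e_j)/(n-1)$.

On $\mathcal G$ and for $\theta\in\mathcal N$, we have $\max|\mathbf e_i|\le C/\sqrt n$ and
$$\frac{\mathbf e^\top g}n=\frac{\tau+o(1)}{\sqrt n},\qquad\frac{|\mathbf V^\top\mathbf M\mathbf e|}n\le\frac{C\alpha}{\sqrt n},\qquad\|\mathbf M'\|\le\frac{C\alpha^2}{\sqrt n},\qquad|\Pi\theta|\le\frac{C\sqrt{\log n}}\alpha.$$
The last bound follows from (A.5), because $\mathbf W^\top f$ is parallel to $\mathbf z$.

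Where $\varepsilon\le\mathfrak m\le2\varepsilon$, the minimum defining $\mathfrak m$ is attained at a point of $\mathcal N$. For $u\perp\mathbf z$, these bounds give $|\partial_u\phi|\le C_\varepsilon\alpha\log^{3/2}n/\sqrt n$ almost everywhere. The first term of (A.8) is therefore $O(\log^2n/\sqrt n)$.

Next, $\partial_u\widehat\theta=-H(\widehat\theta)^{-1}\partial_u\nabla\widehat{\mathcal L}$. On $\mathcal G\cap\{\phi>0\}$, the same bounds and (A.5) give
$$\operatorname{tr}\big(\Pi\,\partial_{\mathbf z}\widehat\theta\,\Pi\big)=-\frac\tau{\sqrt n}\{\operatorname{tr}H(\widehat\theta)^{-1}+o(q)\},\qquad\frac{\mathbf z^\top\widehat\theta}{|\mathbf z|^2}=-\frac{\tau+o(1)}{\mu\sqrt n}.$$
Dividing (A.8) by $q\tau/\sqrt n$ yields
$$\mathbb E\Big[\phi1_{\mathcal G}\Big\{\frac1\mu-\frac1q\operatorname{tr}H(\widehat\theta)^{-1}\Big\}\Big]\to0.\tag{A.9}$$

*Step 4: conclusion.* On $\mathcal G\cap\{\phi>0\}$, Lemma 4.4(iii) and $H(\widehat\theta)\succeq\varepsilon I$ force $x(\widehat\theta)\ge2\sigma+\varepsilon-o(1)$. Hence
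$$\frac1q\operatorname{tr}H(\widehat\theta)^{-1}\le J_0'(2\sigma+\varepsilon)+o(1),\qquad J_0'(2\sigma+\varepsilon)<\frac1\sigma\le\frac1\mu.$$
The expression in braces in (A.9) is thus bounded below by a positive constant, and $\mathbb E(\phi1_{\mathcal G})\to0$. On $\mathcal G\cap\{\lambda_{\mathcal N}\ge2\varepsilon\}$ we have $\phi=1$. Therefore $\mathbb P(\lambda_{\mathcal N}\ge2\varepsilon)\to0$. ∎

## References

Asgari, K., Montanari, A., and Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Annals of Probability*, 23:806–816.

Ejsmont, W. and Lehner, F. (2020). The free tangent law. *Advances in Applied Mathematics*, 121.

Fan, Y., Han, F., Li, W., and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. *Journal of Econometrics*, 214:379–412.

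Fyodorov, Y. V. (2004). Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Physical Review Letters*, 92:240601.

Fyodorov, Y. V. and Le Doussal, P. (2018). Hessian spectrum at the global minimum of high-dimensional random landscapes. *Journal of Physics A*, 51:474002.

Giné, E., Latała, R., and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, pages 13–38.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pages 84–106.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *Journal of Econometrics*, 35:303–316.

Han, F., Ji, H., Ji, Z., and Wang, H. (2017). A provable smoothing approach for high dimensional generalized regression with applications in genomics. *Electronic Journal of Statistics*, 11. arXiv:1509.07158.

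Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Huang, B. and Sellke, M. (2023). Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.

Maillard, A., Ben Arous, G., and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. In *Mathematical and Scientific Machine Learning*, PMLR 107.

Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1:457–483.

Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46:2747–2774.

Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61:123–137.

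Xu, H. and Zeng, Q. (2022). Hessian spectrum at the global minimum and topology trivialization of locally isotropic Gaussian random fields. arXiv:2210.15254.

Zhang, J., Jin, Z., Shao, Y., and Ying, Z. (2013). Statistical inference on transformation models: A self-induced smoothing approach. arXiv:1302.6651.
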